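# Optimal Inference on Breakdown Frontiers with Continuous Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The breakdown frontier of Masten and Poirier records how much confounding and how much failure of rank invariance can be tolerated before one loses the conclusion that a given share of people benefit from treatment. They estimate it at rate $\sqrt N$ with discrete covariates and leave continuous covariates open. We solve that case for $d$ covariates, smoothness $s\ge 4d+9$, and distributions satisfying explicit nondegeneracy conditions. The answer depends on whether the bounds on the two conditional quantile functions are tangent at some covariate value. Where they are not, the frontier is $\sqrt N$-estimable. Where they are, which happens on an open set of distributions, the local minimax error is of order $\sqrt{\log N/N}$ at a point and $\log N/\sqrt N$ uniformly. We find the exact constants around infinitely smooth distributions in the interior of the model. In particular, the smallest area of the robust region that an honest confidence band must give up is asymptotically $\frac{\sqrt2}{2s+1}\frac{\log N}{\sqrt N}\int\sigma(c)\,dc$, where $\sigma^2(c)$ is an explicit integral over the tangencies. A one-step estimator and a multiplier bootstrap band come arbitrarily close to these constants. The band has asymptotically exact coverage over a continuum of sensitivity parameters.

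## 1 Introduction

The proportion of people who benefit from a treatment is point identified if, given covariates, treatment is randomly assigned and preserves ranks. Masten and Poirier (2020), henceforth MP, relax the first assumption by an amount $c$ and the second by an amount $t$. Their breakdown frontier $\text{BF}(c)$ is the largest $t$ at which their bounds still imply $\mathbb P(Y_1>Y_0)\ge\underline p$. They estimate it at rate $\sqrt N$ on a finite grid of $c$'s when the covariates take finitely many values. Their appendix B leaves the asymptotic theory for continuous covariates open.

One might expect that theory to be routine. The frontier is built from averages over the covariates, and such averages can usually be estimated at rate $\sqrt N$ given enough smoothness. We show that on an open set of distributions no finite amount of smoothness is enough, and we determine what can be achieved instead.

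### Tangencies

The frontier depends on the ranks at which a lower bound on the treated quantile function crosses an upper bound on the untreated one. MP's assumption A6 requires these curves never to be tangent. With finitely many covariate values, a tangency can typically be avoided by perturbing $c$. With continuous covariates, perturbing $c$ only moves the tangency to another covariate value. Tangencies arise whenever the gap between the curves has an interior peak that is positive for some people and negative for others.

The following heuristic explains their effect. The influence of a crossing is inversely proportional to the angle between the curves. At distance $\mu$ from a tangency that angle is of order $\sqrt\mu$, so the variance contains the divergent integral $\int d\mu/\mu$. Smoothing over $|\mu|\le b$ reduces the variance to order $\log(1/b)$. The smoothing affects only a band of ranks of width $\sqrt b$, so its bias is about $b^{s+1/2}$. This suggests $b=N^{-1/(2s+1)}$.

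As $c$ varies, the tangency travels through the covariate space. The errors at $c$ and $c'$ then have covariance of order $\log(1/|c-c'|)$. The maximum of such a process is of the order of its variance rather than its standard deviation.

### Inference

We turn this heuristic into an efficiency theory, under assumptions A1–A4 below. Theorem 1 gives lower bounds for all estimators and all honest bands. Theorem 2 gives an estimator and a band that approach them.

MP judge a band by the area underneath it. By that criterion, the local minimax loss of area over an interval $\mathcal C$ is
$$
\frac{\sqrt2}{2s+1}\,\frac{\log N}{\sqrt N}\int_{\mathcal C}\sigma(c)\,dc
$$
to first order, whatever the confidence level. The band does not require the researcher to know whether or where tangencies occur. Appendix A discusses earlier work, and appendix B contains the proofs.

## 2 Model and breakdown frontier

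### Setup

We observe $N$ independent copies of $Z=(Y,X,W)$, where $X\in\{0,1\}$ is the treatment and $W\in[0,1]^d$ has density $f$. Let $p_x(w)=\mathbb P(X=x\mid W=w)$. Let $Q_x(a\mid w)$, $a\in[0,1]$, be the quantile function of $Y$ given $X=x$ and $W=w$. Fix $\underline p\in(0,1)$ and a compact interval $\mathcal C\subset[0,1/2)$ of positive length, with right endpoint $\bar c$.

Let $\|g\|_k$ be the largest supremum norm of a weak derivative of $g$ of order at most $k$. For two laws, $\|P-P'\|_k$ is the largest such distance between their functions $f,p_1,Q_0,Q_1$.

**Assumption A1.** For a known integer $s\ge4d+9$ and a known $B$:

1. $\|f\|_s$, $\|p_1\|_s$, $\|Q_0\|_s$ and $\|Q_1\|_s$ are at most $B$.
2. $f\ge1/B$, $\partial_aQ_x\ge1/B$ and $p_x\ge\bar c+1/B$ for $x=0,1$.

Let $\mathcal H$ be the set of laws satisfying A1. It is compact under $\|\cdot\|_0$, and all the distances $\|\cdot\|_k$ with $k<s$ give it the same topology.

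### The frontier

Put $\varsigma_x=2x-1$ and $m(u)=\min\{u,1-u\}$, and define
$$
a_x=u-\varsigma_x\frac{c\,m(u)}{p_x(w)},\qquad Q_x^c(u\mid w)=Q_x(a_x\mid w).
$$
Under conditional $c$-dependence, $Q_1^c$ is MP's lower bound on the conditional quantile function of $Y_1$, and $Q_0^c$ is their upper bound on that of $Y_0$. Let $F_x^c$ be the cdf with quantile function $Q_x^c$. Define
$$
\Delta_c(u,w)=Q_1^c(u\mid w)-Q_0^c(u\mid w),\qquad D_c(y,w)=F_0^c(y\mid w)-F_1^c(y\mid w),
$$
$$
R(c)=\mathbb E\int_0^1 1\{\Delta_c(u,W)>0\}\,du,\qquad M(c)=\mathbb E\sup_{y\in\mathbb R}D_c(y,W).
$$
Here $R$ is the bound under rank invariance and $M$ is a Makarov bound. If a share $t$ of the population may violate rank invariance, MP's lower bound on $\mathbb P(Y_1>Y_0)$ is $(1-t)R(c)+tM(c)$.

**Assumption A2.** $M(c)<\underline p<R(c)$ for all $c\in\mathcal C$.

This selects the part of the frontier lying strictly between zero and one. There the estimand is
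$$
\text{BF}(c)=\frac{R(c)-\underline p}{R(c)-M(c)},
$$
which is nonincreasing in $c$.

### Regularity conditions

Call the coordinate $u$ *free* if $u\notin\{0,1/2,1\}$, and call $w_j$ free if $w_j\notin\{0,1\}$. A *tangency* at $c$ is a zero $(u,w)$ of $\Delta_c$ at which a one-sided derivative in $u$ vanishes.

**Assumption A3.** For each $c\in\mathcal C$:

1. At every zero of $\Delta_c$, the partial derivative in some free coordinate is nonzero.
2. At every tangency, $u$ is free and $\partial_u^2\Delta_c\ne0$.
3. No two tangencies have the same $w$.

**Assumption A4.** For each $(w,c)$ with $\max_u\Delta_c(u,w)\ge0$, the two conditional supports of $Y$ intersect, and $D_c(\cdot,w)$ has a unique maximizer $y^*$ on their intersection. Moreover $F_x^c(y^*\mid w)\notin\{0,1/2,1\}$ for $x=0,1$, and $\partial_y^2D_c(y^*,w)<0$.

A3 allows tangencies but requires them to be quadratic. A4 makes the Makarov term well behaved, so that the difficulty we find does not come from ties in a maximization. A law in $\mathcal H$ is *regular* if it satisfies A2–A4.

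### The tangency coefficient

Write $q_x=\partial_aQ_x(a_x\mid w)$. Define
$$
r_x(u;Z)=\varsigma_x1\{X=x\}\big(u-1\{Y\le Q_x^c(u\mid W)\}\big)-c\,m(u),\qquad
\ell_c(u;Z)=\sum_{x=0,1}\frac{q_x}{p_x}\,r_x(u;Z).
$$
Both have mean zero given $W$, and $\ell_c$ is the conditional influence function of $\Delta_c(u,W)$. Let $v_c(u,w)=\mathbb E[\ell_c(u;Z)^2\mid W=w]$.

Let $T_c$ be the set of covariate values that have a tangency at $c$. Define
$$
V(c)=2\int_{T_c}\frac{v_c\,f}{|\partial_u^2\Delta_c|\;|\nabla_w\Delta_c|}\,dS,\qquad
\lambda(c)=\frac{1-\text{BF}(c)}{R(c)-M(c)},\qquad \sigma(c)=\lambda(c)\sqrt{V(c)} .
$$
The integrand is evaluated at the tangency, and $S$ is surface measure (counting measure if $d=1$). We add a subscript $P$ when the law matters.

**Proposition 1.** The regular laws form an open subset of $\mathcal H$. On this set, $\sigma_P(c)$ is continuous in $(P,c)$, and it is positive if and only if $P$ has a tangency at $c$.

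A tangency therefore survives all small changes in $P$ and $c$. Section 4 gives an example.

## 3 Estimation and inference

Let $\beta_s=1/(2s+1)$ and fix $\alpha\in(0,1)$. A measurable lower band $\text{LB}_N$ is *honest* over a set of laws $\mathcal B$ if
$$
\liminf_{N\to\infty}\inf_{P\in\mathcal B}P\big(\text{LB}_N(c)\le \text{BF}_P(c)\text{ for all }c\in\mathcal C\big)\ge1-\alpha .
$$
Its loss is the area of the robust region that it fails to certify:
$$
\text{Loss}_P(\text{LB}_N)=\int_{\mathcal C}\big(\text{BF}_P(c)-\text{LB}_N(c)\big)_+\,dc .
$$

### Lower bounds

**Theorem 1.** Let $P_0$ be regular, with $f,p_1,Q_0,Q_1$ infinitely differentiable and the inequalities in A1 strict. Let $\mathcal B\subset\mathcal H$ be a $\|\cdot\|_s$-ball around $P_0$ of any positive radius, and write $\sigma=\sigma_{P_0}$. Let $\eta>0$, and let $T_N(\cdot)$ be any sequence of estimators of the frontier.

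1. If $\sigma(c)>0$, then for every $x>0$,
$$
\limsup_N\inf_{P\in\mathcal B}P\Big(|T_N(c)-\text{BF}_P(c)|\le x\,\sigma(c)\sqrt{\beta_s\log N/N}\Big)\le\mathbb P(|\mathcal N(0,1)|\le x).
$$
2. The uniform error satisfies
$$
\sup_{P\in\mathcal B}P\Big(\sup_{\mathcal C}|T_N-\text{BF}_P|\ge\big(\sqrt2\,\beta_s\max_{\mathcal C}\sigma-\eta\big)\frac{\log N}{\sqrt N}\Big)\to1 .
$$
3. Every band that is honest over $\mathcal B$ satisfies
$$
\liminf_N\sup_{P\in\mathcal B}P\Big(\text{Loss}_P(\text{LB}_N)\ge\Big(\sqrt2\,\beta_s\int_{\mathcal C}\sigma-\eta\Big)\frac{\log N}{\sqrt N}\Big)\ge1-\alpha .
$$

Since $s$ may be arbitrarily large, no finite amount of smoothness restores the $\sqrt N$ rate at a tangency.

### The estimator

Use $\lfloor N/\log N\rfloor$ observations to compute a pilot law $\tilde P\in\mathcal H$ such that
$$
\inf_{P\in\mathcal H}P\big(\|\tilde P-P\|_1\le\delta\big)\to1,\qquad \delta=N^{-1/3}. \tag{1}
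$$
Lemma 5 shows that such a pilot exists. If $\tilde P$ is not regular, report zero. Otherwise compute every population object in (2)–(4) under $\tilde P$.

Choose $\beta\in(\beta_s,1/(2s)]$ and put $b=N^{-\beta}$. Let $K$ be a smooth kernel supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,L$, where $L\ge1/(\beta-\beta_s)$. Let $H(x)=\int_{-\infty}^xK$.

We smooth with bandwidth $b$ where the two curves are almost parallel, and with bandwidth $b^2$ elsewhere. Work separately on the halves $u\le1/2$ and $u\ge1/2$. Take the indicator of the $\sqrt b$-neighborhood in $\mathbb R^{d+1}$ of $\{|\partial_u\Delta_c|\le\sqrt b\}$. Convolve it with a fixed smooth probability density on the unit ball, rescaled to radius $\sqrt b$. Call the result $\chi(u,w)$, and define
$$
\mathsf H(x)=\chi H(x/b)+(1-\chi)H(x/b^2),\qquad
\psi_c^R=\int_0^1\big[\mathsf H(\Delta_c)+\mathsf H'(\Delta_c)\,\ell_c(u;Z)\big]\,du, \tag{2}
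$$
where $\chi$ and $\Delta_c$ are evaluated at $(u,W)$.

Set $\psi_c^M=0$ if $\sup_yD_c(y,W)=0$. Otherwise let $u_x=F_x^c(y^*\mid W)$ and set
$$
\psi_c^M=D_c(y^*,W)+\sum_{x=0,1}\frac{r_x(u_x;Z)}{p_x-\varsigma_x\,c\,m'(u_x)} . \tag{3}
$$
The one-step score for the frontier is
$$
\psi_c=\text{BF}(c)+\frac{(1-\text{BF}(c))\,\psi_c^R+\text{BF}(c)\,\psi_c^M-\underline p}{R(c)-M(c)} . \tag{4}
$$

Let $\mathcal G$ be a grid of $N$ equally spaced points of $\mathcal C$, including both endpoints. For $c\in\mathcal G$, let $\widehat{\text{BF}}(c)$ be the mean of $\psi_c$ over the remaining $n$ observations. Let $\hat s(c)$ be the standard deviation of $\psi_c$ under $\tilde P$.

### Uniform confidence bands

Put $\hat\omega(c)=\hat s(c)+(\log N)^{1/4}$. Let $\epsilon_i$ be independent standard normal multipliers. Let $\hat z$ be the $1-\alpha$ quantile, given the data, of
$$
\max_{c\in\mathcal G}\ \frac1{\sqrt n\,\hat\omega(c)}\sum_{i=1}^n\epsilon_i\big(\psi_c(Z_i)-\widehat{\text{BF}}(c)\big).
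$$
The band is $\widehat{\text{LB}}(c)=\widehat{\text{BF}}(c)-\hat z\,\hat\omega(c)/\sqrt n$. Off the grid, each estimate takes its value at the next grid point to the right, as in MP's interpolation.

**Theorem 2.** Fix $\beta\in(\beta_s,1/(2s)]$ and $\eta>0$. The following hold uniformly over $P$ in any compact set of regular laws.

1. For each $c\in\mathcal C$,
$$
\frac{\sqrt n\,\big(\widehat{\text{BF}}(c)-\text{BF}_P(c)\big)}{\hat s(c)}\rightsquigarrow\mathcal N(0,1),\qquad
\hat s(c)=\big(\sigma_P(c)+o_p(1)\big)\sqrt{\beta\log N}.
$$
2. With probability tending to one,
$$
\sup_{\mathcal C}|\widehat{\text{BF}}-\text{BF}_P|\le\big(\sqrt2\,\beta\max_{\mathcal C}\sigma_P+\eta\big)\frac{\log N}{\sqrt N}.
$$
3. $P(\widehat{\text{LB}}\le\text{BF}_P\text{ on }\mathcal C)\to1-\alpha$. With probability tending to one,
$$
\text{Loss}_P(\widehat{\text{LB}})\le\Big(\sqrt2\,\beta\int_{\mathcal C}\sigma_P+\eta\Big)\frac{\log N}{\sqrt N}.
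$$

In addition, if a fixed regular $P$ has no tangency at $c$, then $\hat s(c)=O_p(1)$ and $\widehat{\text{BF}}(c)$ is $\sqrt N$-consistent.

Since $\beta$ can be taken arbitrarily close to $\beta_s$, all three constants in theorem 1 are exact. We state the consequence for bands.

**Corollary 1.** Let $P_0$ and $\mathcal B$ be as in theorem 1. Let $a(\mathcal B)$ be the infimum of the numbers $a$ for which some band honest over $\mathcal B$ satisfies $\sup_{P\in\mathcal B}P(\text{Loss}_P>a\log N/\sqrt N)\to0$. As the radius of $\mathcal B$ tends to zero,
$$
a(\mathcal B)\to\frac{\sqrt2}{2s+1}\int_{\mathcal C}\sigma_{P_0}(c)\,dc .
$$

## 4 Illustration: A hump-shaped effect

Let $W$ be uniform, $p_1=1/2$, $\underline p=0.05$, and
$$
Q_0(a\mid w)=a,\qquad Q_1(a\mid w)=a+\frac{w_1-1/2}{40}-\frac{(a-1/4)^2}{2}.
$$
Under rank invariance, treatment helps people near the first quartile when $w_1>1/2$.

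At $c=0$ all zeros of $\Delta_0$ have $|u-1/4|<0.16$. The tangencies are the points with $u=1/4$ and $w_1=1/2$, and A3 holds. On the common support, $D_0(Q_1(u\mid w),w)=\Delta_0(u,w)$, which gives A4. Finally $R(0)\approx0.105$ and $M(0)=1/320$, which gives A2. At the tangencies $v_0=3/4$, so $V(0)=60$.

By continuity, this law is regular with $\sigma>0$ on some interval $\mathcal C=[0,\bar c]$, for every $s\ge 4d+9$ and all large $B$. The same is true of all nearby laws. For each of them, MP's no-tangency condition fails at every $c\in\mathcal C$, so no choice of grid avoids the problem.

## 5 Conclusion

### Summary

With continuous covariates, tangencies between conditional quantile bounds determine how precisely the breakdown frontier can be learned. Under A1–A4 they cost a factor $\sqrt{\log N}$ at a point and a factor $\log N$ along the frontier. The optimal constants depend on the smoothness only through $2s+1$.

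### Other settings

We have not optimized the condition $s\ge4d+9$, and our procedure does not adapt to $s$. The assumptions exclude higher-order tangencies, as well as tied or boundary maximizers in the Makarov term. The pilot and the high-order kernel were chosen to establish attainability, and we have not studied finite sample performance.

## A Related literature

The estimand, the area criterion and the interpolation of the band come from MP. Masten, Poirier, and Zhang (2024) allow continuous covariates through parametric first steps, for bounds on average and quantile effects.

Chernozhukov, Fernández-Val, and Galichon (2010) and Chernozhukov, Fernández-Val, and Luo (2018) differentiate level-set probabilities at regular values. This gives limit theory when the first step itself has a functional limit. Under A3.1, zero is a regular value of $\Delta_c$, so our lower bounds are not caused by a failure of that differentiability. They arise because the derivative is unbounded in the norm that measures statistical information. Without covariates, del Barrio, Cuesta-Albertos, and Matrán (2022) show how contact between two quantile curves changes the limit of the plug-in statistic.

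A related parameter is the share of people with a positive conditional *average* effect. It is generally not $\sqrt N$-estimable; see Chen and Gao (2025) and Munch and Gerds (2026). Levy and van der Laan (2018) smooth its indicator with a high-order kernel and then debias. We use that idea, but vary the bandwidth with the crossing angle to obtain the optimal constant. Our treatment of the Makarov term follows the envelope arguments of Semenova (2023) and Ji, Lei, and Spector (2023).

The closest precedent for our pointwise result is Wicksell's problem. There an inverse square root singularity also produces the rate $\sqrt{\log N/N}$ and a constant that depends on smoothness (Groeneboom and Jongbloed 1995, Golubev and Levit 1998). Exact constants in the supremum norm go back to Korostelev (1993), whose lower bound uses independent local problems. Ours are dependent at every scale. We handle them by comparison with a tree, a method from the study of log-correlated fields (Bolthausen, Deuschel, and Giacomin 2001, Bramson and Zeitouni 2012).

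## B Proofs

Fix a regular law $P_0$ and a sufficiently small compact neighborhood $\mathcal V$ of it in $\mathcal H$. Constants $C$ and $O(\cdot)$ terms are uniform over laws in $\mathcal V$, over $c\in\mathcal C$, and over large $N$. They may depend on $\beta$ and $K$. Functions of $(u,w)$ are treated separately on the two closed halves $u\le1/2$ and $u\ge1/2$. On each half, $\|\Delta_c\|_s\le C$.

### Proofs for section 2

**Lemma 1.** There are $e>0$, a finite union $\mathcal O$ of relatively open boxes in $[0,1]^d\times\mathcal C$, and a compact $\mathcal O'\subset\mathcal O$ such that the following hold for every $P\in\mathcal V$.

(a) The set $\{|\Delta|\le1/C\}$ lies in a fixed compact set covered by finitely many fixed, relatively open boxes in $(u,w,c)$. On each box, one coordinate of $(u,w)$ is free, and the corresponding derivative of $\Delta$ is at least $1/C$ in absolute value.

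(b) On $\mathcal O$ there is a function $u^*(w,c)$, with bounded derivatives up to order four, such that $\partial_u\Delta(u^*)=0$. The interval $I^*=[u^*-e,u^*+e]$ avoids $\{0,1/2,1\}$, and $|\partial_u^2\Delta|\ge1/C$ on it. At its endpoints, $\Delta\,\partial_u^2\Delta\ge1/C$. Unless $(w,c)\in\mathcal O'$ and $u\in I^*$, we have $|\Delta|+|\partial_u\Delta|\ge1/C$.

(c) Let $\mu(w,c)=-\Delta\,\partial_u^2\Delta$, evaluated at $u^*$. On each box of $\mathcal O$ we have $|\partial_c\mu|\ge1/C$, and $|\partial_{w_j}\mu|\ge1/C$ for some $w_j$ that is free throughout the box.

(d) For small $x,y>0$,
$$
\text{Leb}\{|\Delta_c|\le x\}\le Cx,\qquad \text{Leb}\{|\Delta_c|\le x,\ |\partial_u\Delta_c|\le y\}\le Cxy .
$$

(e) Fix a smooth $\zeta(w,c)\in[0,1]$ that equals one on $\mathcal O'$ and has compact support in $\mathcal O$. Under $\mu(\cdot,c)$, the image of Lebesgue measure has a bounded density. The image of $2\zeta^2v_c(u^*,w)f(w)\,dw$ has a Lipschitz density whose value at zero is $V(c)$.

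*Proof.* Part (a) follows from A3.1 and compactness of the zero set under $P_0$.

The tangencies of $P_0$ form a compact set of triples $(u,w,c)$. By A3.3, this set is the graph of a continuous function over its projection on $(w,c)$. By A3.2 and the implicit function theorem, that function extends to a solution $u^*$ of $\partial_u\Delta=0$ near the projection, and the solution persists for nearby laws.

At a tangency, $\nabla\mu=-\partial_u^2\Delta\,\nabla_{(w,c)}\Delta$. Here $\partial_c\Delta=-m(u)\sum_xq_x/p_x<0$, and A3.1 gives a free $w_j$ with $\partial_{w_j}\Delta\ne0$. Thus (b) and (c) hold if we choose first $e$ small, then $\mathcal O$ small, then a compact neighborhood $\mathcal O'$ of the projection, and finally $\mathcal V$ small.

The first bound in (d) follows from (a) and Fubini's theorem. The second follows from the inverse function theorem, because the Jacobian of $(\Delta,\partial_u\Delta)$ in $(u,w_j)$ at a tangency is $-\partial_u^2\Delta\,\partial_{w_j}\Delta\neq0$.

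For (e), replace $w_j$ by $\mu$ as the variable of integration on each box of $\mathcal O$. This gives the bounded density. For the second claim, first apply a fixed partition of unity. Since $w_j$ is free, each piece vanishes near the ends of its range, so its density is Lipschitz. The zeros of $\mu$ are exactly the tangencies, and $\zeta=1$ there. The coarea formula therefore gives the value $V(c)$. ∎

Part (d), and the fact that a supremum is Lipschitz in the supremum norm, imply
$$
|R_P(c)-R_{P'}(c')|+|M_P(c)-M_{P'}(c')|\le C\big(\|P-P'\|_0+|c-c'|\big). \tag{5}
$$

**Lemma 2.** A4 holds throughout $\mathcal V$. If $P,\tilde P\in\mathcal V$, $\|P-\tilde P\|_1\le\delta$, and $\psi_c^M$ is built from $\tilde P$, then $\mathbb E_P\psi_c^M=M_P(c)+O(\delta^2)$.

*Proof.* Let $\mathcal U$ be a small compact neighborhood of the set of $(w,c)$ with $\max_u\Delta_c\ge0$ under $P_0$. For $P\in\mathcal V$ and $(w,c)\notin\mathcal U$ we have $\Delta_c<0$, so $\sup_yD_c=0$.

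On $\mathcal U$, the maximizer in A4 remains unique, interior and nondegenerate, with uniform constants. Let $\nu=D_c(y^*,w)$. Outside the common support, $D_c$ is either nonpositive or at most its value at the nearest endpoint of that support. Hence $\sup_yD_c=\nu_+$.

Near a point where $\nu=0$,
$$
D_c(Q_1^c,w)=F_0^c(Q_1^c)-F_0^c(Q_0^c)
$$
is a smooth positive multiple of $\Delta_c$. Such a point is therefore a tangency, and $\nabla_w\nu$ is a positive multiple of $\nabla_w\Delta_c\ne0$. By compactness, $\text{Leb}\{w:(w,c)\in\mathcal U,\ |\nu|\le x\}\le Cx$.

Let $G_x=\mathbb P(X=x,Y\le y\mid W)$. The value $u=F_x^c(y)$ solves $p_xu-\varsigma_xc\,m(u)=G_x$. Away from $u\in\{0,1/2,1\}$ it is a smooth function of $(G_x,p_x)$. Formula (3) is the resulting first order expansion of $D_c(\tilde y^*,W)$, with the indicators substituted for $(G_x,p_x)$. Therefore
$$
\mathbb E_P[\psi_c^M\mid W]=1\{\tilde\nu>0\}\,D_c(\tilde y^*,W)+O(\delta^2).
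$$
Nondegeneracy gives $|\tilde y^*-y^*|\le C\delta$, so $D_c(\tilde y^*,W)=\nu+O(\delta^2)$. Finally, $|1\{\tilde\nu>0\}\nu-\nu_+|\le C\delta\,1\{|\nu|\le C\delta\}$, and this has expectation $O(\delta^2)$. ∎

*Proof of proposition 1.* A2, A3 and A4 hold on $\mathcal V$ by (5), lemma 1 and lemma 2. The change of variables in lemma 1(e) writes $V$ as a finite sum of integrals with bounded integrands that are continuous in $(P,c)$. Thus $V$ is continuous. At a tangency $v_c>0$, and $T_c$ is locally a graph over the coordinates other than $w_j$, so it has positive surface measure. ∎

### Proofs for section 3: Attainment

By construction, the cutoff built from a given law satisfies
$$
0\le\chi\le1,\qquad \chi=1\text{ if }|\partial_u\Delta_c|\le\sqrt b,\qquad \chi=0\text{ if }|\partial_u\Delta_c|\ge C\sqrt b,\qquad\|\chi\|_k\le C_kb^{-k/2}. \tag{6}
$$
Also $|\psi_c|\le Cb^{-2}\le CN^{1/s}$.

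**Lemma 3.** There is $\kappa>0$ with the following property. If $P,\tilde P\in\mathcal V$, $\|P-\tilde P\|_1\le\delta$, and $\psi_c$ is built from $\tilde P$, then
$$
|\mathbb E_P\psi_c-\text{BF}_P(c)|\le CN^{-1/2-\kappa}.
$$

*Proof.* Tildes mark objects computed under $\tilde P$.

*Step 1: linearization.* Let $y_x=Q_x^c(u\mid w)$, and let $F_x$ be the cdf corresponding to $Q_x$. Direct calculation gives
$$
\mathbb E_P[\tilde\ell_c\mid W]=\sum_x\varsigma_x\frac{\tilde q_xp_x}{\tilde p_x}\big(a_x-F_x(\tilde y_x)\big).
$$
If $\tilde y_x$ lies in the true support, then $a_x-F_x(\tilde y_x)=(y_x-\tilde y_x)/q_x+O(\delta^2)$. Otherwise the error is $O(\delta)$. That case requires $m(u)\le C\delta$, because $\min\{a_x,1-a_x\}\ge(1-c/p_x)m(u)$. Hence
$$
\int_0^1\big|\mathbb E_P[\tilde\ell_c\mid W]-(\Delta_c-\tilde\Delta_c)\big|\,du\le C\delta^2 .
$$
Since $|\mathsf H'|\le Cb^{-2}$ and $|\mathsf H''|\le Cb^{-4}$, Taylor's theorem gives
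$$
\mathbb E_P\psi_c^R=\iint\mathsf H(\Delta_c)f\,du\,dw+O(\delta^2b^{-4}).
$$
Here $\delta^2b^{-4}\le N^{-2/3+2/s}$, and $-2/3+2/s<-1/2$ because $s\ge13$.

*Step 2: smoothing bias.* It remains to bound
$$
\iint\varphi\, f\,\big[H(\Delta_c/h)-1\{\Delta_c>0\}\big]\,du\,dw \tag{7}
$$
for $(\varphi,h)=(\chi,b)$ and for $(\varphi,h)=(1-\chi,b^2)$. Put $\rho=N^{-\beta_s}$ in the first case and $\rho=b^{3/2}$ in the second. In both cases $\rho\le\sqrt b$, $\rho^s=o(h)$ and $(h/\rho)^L\le N^{-1}$.

Extend $\Delta_c$ and $f$ beyond their boxes, and convolve them with a smooth kernel of order $s$ at scale $\rho$. For $g\in\{\Delta_c,f\}$ this gives a smooth $g^\flat$ with $\|g-g^\flat\|_k\le C\rho^{s-k}$ for $k\le s$, and $\|g^\flat\|_k\le C_k(1+\rho^{s-k})$ for all $k$.

Replacing $(\Delta_c,f)$ by $(\Delta_c^\flat,f^\flat)$ changes the integrand of (7) by at most
$$
C\varphi\,\big[\rho^sh^{-1}1\{|\Delta_c|\le2h\}+1\{|\Delta_c|\le C\rho^s\}\big].
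$$
On the support of $\chi$ we have $|\partial_u\Delta_c|\le C\sqrt b$, by (6) and $\delta\le\sqrt b$. By lemma 1(d), the change in (7) is therefore at most
$$
C\rho^s\sqrt b=CN^{-1/2-(\beta-\beta_s)/2}
$$
in the first case. It is at most $C\rho^s\le CN^{-0.7}$ in the second.

After the replacement, apply a fixed partition of unity on the boxes of lemma 1(a). On each box, integrate first in the free coordinate and substitute $x=\Delta_c^\flat$. The inner integral becomes
$$
\int\big[H(x/h)-1\{x>0\}\big]\,\pi(x)\,dx,
$$
where $\pi$ is smooth on $\mathbb R$ and $|\pi^{(L)}|\le C\rho^{-L}$. For $0\le j<L$,
$$
\int x^j\big[H(x)-1\{x>0\}\big]dx=-\frac1{j+1}\int x^{j+1}K(x)\,dx=0 .
$$
Expanding $\pi$ at zero thus bounds the inner integral by $Ch(h/\rho)^L\le C/N$.

*Step 3.* We have shown that $\mathbb E_P\psi_c^R=R_P(c)+O(N^{-1/2-\kappa})$ for some $\kappa\in(0,1/6)$. By lemma 2 and (4),
$$
\mathbb E_P\psi_c=\widetilde{\text{BF}}+\big(\text{BF}-\widetilde{\text{BF}}\big)\frac{R-M}{\tilde R-\tilde M}+O(N^{-1/2-\kappa}).
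$$
By (5), the first two terms sum to $\text{BF}+O(\delta^2)$. ∎

The next lemma isolates the singular part of the score. All its objects are computed under one law in $\mathcal V$, and $\|\cdot\|$ without a subscript is the $L^2$ norm of that law. For $0<h\le1$, define
$$
A_{c,h}(Z)=\zeta(W,c)\,\ell_c(u^*;Z)\sqrt{2/\mu}\;1\{\mu>h\},
$$
with value zero when $(W,c)\notin\mathcal O$.

**Lemma 4.** There is $\tau_0\in(0,1)$ such that the following hold, with $\tau=|c-c'|\le\tau_0$.

(a) $\|A_{c,h}\|^2=V(c)\log(1/h)+O(1)$. For $h\le h'$, $\|A_{c,h}-A_{c,h'}\|^2=V(c)\log(h'/h)+O(1)$.

(b) If $\tau\le h$, then $\|A_{c,h}-A_{c',h}\|\le C$.

(c) If $\tau\ge h$, then $\|A_{c,h}-A_{c',h}\|=\sqrt{(V(c)+V(c'))\log(\tau/h)}+O(1)$.

(d) $\|\psi_c-\lambda(c)A_{c,b}\|\le C$.

(e) $\text{Var}(\psi_c)\ge1/C$.

*Proof.* The function $\ell_c$ is bounded, and
$$
\mathbb E\big[(\ell_c(u;Z)-\ell_{c'}(u';Z))^2\mid W\big]\le C\big(|u-u'|+|c-c'|\big). \tag{8}
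$$
Part (a) follows by integrating $1/\mu$ against the Lipschitz density in lemma 1(e).

Choose $\tau_0$ so that $(w,c)$ and $(w,c')$ lie in a common box of $\mathcal O$ whenever one of them is in the support of $\zeta$. Write $\mu$ and $\mu'$ for the two values of $\mu$. By lemma 1(c), $\tau/C\le|\mu-\mu'|\le C\tau$.

(b) Where $\min\{\mu,\mu'\}\le h$, both functions are $O(h^{-1/2})$ and vanish outside a set of probability $O(h)$. Elsewhere, $|\mu^{-1/2}-\mu'^{-1/2}|\le C\tau\mu^{-3/2}$. By (8), that region contributes at most
$$
C\int_h^C(\tau^2x^{-3}+\tau x^{-1})\,dx\le C
$$
to the squared norm.

(c) By (b), the difference equals $(A_{c,h}-A_{c,\tau})-(A_{c',h}-A_{c',\tau})$ up to a term of bounded norm. The product of these two brackets is at most
$$
C(\mu\mu')^{-1/2}\,1\{0<\mu,\mu'\le\tau\}.
$$
On this set $\max\{\mu,\mu'\}\ge\tau/C$, so the product is at most $C\tau^{-1/2}(\mu^{-1/2}+\mu'^{-1/2})$ there. Its expectation is thus $O(1)$. Now apply (a).

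(d) Let $k=\mathsf H'(\Delta_c)$, and write $K_h=K(\cdot/h)/h$. All terms of $\psi_c$ other than $\lambda\int k\,\ell_c\,du$ are bounded. Outside the region $\{(w,c)\in\mathcal O',\ u\in I^*\}$, lemma 1(b) gives $|\partial_u\Delta_c|\ge1/C$ on the support of $k$. That part of $\int|k|\,du$ is therefore bounded. Off $\mathcal O'$, $A_{c,b}$ is also bounded, since $|\mu|\ge1/C$ on $\mathcal O\setminus\mathcal O'$.

It remains to compare $\int_{I^*}k\,\ell_c\,du$ with $A_{c,b}$ on $\mathcal O'$. On $I^*$, the function $\Delta_c$ has two monotone branches, with
$$
|\partial_u\Delta_c|\asymp|u-u^*|,\qquad|\Delta_c(u)-\Delta_c(u^*)|\asymp(u-u^*)^2 .
$$
Take a large constant $C_1$ and consider three cases.

If $\mu<-C_1b$, both quantities vanish.

If $|\mu|\le C_1b$, then $\int_{I^*}|K_b(\Delta_c)|\,du\le Cb^{-1/2}$. Also $\int_{I^*}(1-\chi)|K_{b^2}(\Delta_c)|\,du\le Cb^{-1/2}$, because $|\partial_u\Delta_c|>\sqrt b$ where $\chi<1$. Both quantities are $O(b^{-1/2})$, and this case has probability $O(b)$.

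If $\mu>C_1b$, then $|u-u^*|\asymp\sqrt\mu$ on the support of $k$, and $\chi=0$ there by (6). Substituting $x=\Delta_c(u)$ on each branch gives
$$
\int_{I^*}k\,\ell_c\,du=\sum_\pm\int K_{b^2}(x)\,\frac{\ell_c(u_\pm(x);Z)}{|\partial_u\Delta_c(u_\pm(x))|}\,dx .
$$
By Taylor's theorem,
$$
|\partial_u\Delta_c(u_\pm(x))|^{-1}=(2\mu)^{-1/2}\big(1+O(b/\mu+\sqrt\mu)\big).
$$
Together with (8), this bounds the conditional $L^2$ distance from $A_{c,b}$ by $C\mu^{-1/2}(b/\mu+\mu^{1/4})$. The square of this bound has a bounded integral over $\mu>b$.

(e) Since $R(c)>0$, also $M(c)>0$, and by continuity $M(c)\ge1/C$. Thus $\nu\ge1/C$ on a set of $w$ with probability at least $1/C$. For such $w$, $\Delta_c$ is bounded away from zero near the rank $F_1^c(y^*)$, so $k$ vanishes there. Given $W=w$ and $X=1$, $\psi_c^R$ is therefore constant for $Y$ within $1/C$ of $y^*$. On that interval, $\psi_c^M$ is a step function with one jump, at $y^*$, of size at least $1/C$. Its coefficient in (4) is bounded away from zero. ∎

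Note that A1 implies
$$
\text{TV}(P,P')\le C\|P-P'\|_1. \tag{9}
$$
Indeed, the conditional densities differ by $O(\|P-P'\|_1)$ on their common support, and so do the endpoints of the supports.

**Lemma 5.** There is a pilot satisfying (1).

*Proof.* By (9) and the Kolmogorov–Tikhomirov entropy bound, $\mathcal H$ has an $\varepsilon$-net in total variation with log cardinality at most $C\varepsilon^{-(d+1)/(s-1)}$.

Given $k$ candidate laws and $n_1$ observations, the minimum distance estimator of Yatracos (1985) selects a candidate whose total variation error is at most three times the smallest one, plus $O_p(\sqrt{\log k/n_1})$ uniformly in the true law (Devroye and Lugosi 2001, chapters 6–7). Optimizing $\varepsilon$ gives the rate $n_1^{-(s-1)/(2s+d-1)}$.

Outcomes are bounded and $fp_x$ is bounded below. Hence total variation bounds the $L^1$ errors of $f,p_1,Q_0,Q_1$, up to a constant. The Gagliardo–Nirenberg inequality gives $\|g\|_1\le C\|g\|_{L^1}^{(s-1)/(s+d+1)}$ when $\|g\|_s\le2B$. Since $s-1\ge4(d+2)$, the resulting exponent satisfies
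$$
\frac{(s-1)^2}{(2s+d-1)(s+d+1)}\ge\frac{16}{45}>\frac13 .\qquad∎
$$

*Proof of theorem 2.* By a finite covering, it suffices to treat $P,\tilde P\in\mathcal V$. Condition on a pilot with $\|\tilde P-P\|_1\le\delta$.

Lemma 4 applies under $\tilde P$. By (9), the means and covariances of the scores under $P$ and $\tilde P$ differ by $O(\delta b^{-4})=o(1)$. So for $c,c'\in\mathcal G$,
$$
1/C\le\hat s(c)=\sigma_{\tilde P}(c)\sqrt{\beta\log N}+O(1),\qquad\text{sd}_P(\psi_c)=\hat s(c)+o(1),
$$
$$
\text{sd}_P(\psi_c-\psi_{c'})\le C\quad\text{if }|c-c'|\le b. \tag{10}
$$
By (5), moving to the next grid point changes the frontier by $O(1/N)$.

Part 1 now follows from lemma 3, proposition 1 and Lyapunov's theorem, since $|\psi_c|\le CN^{1/s}$. If $P$ has no tangency at $c$, then by compactness nearby laws have none at nearby grid points. In that case $\sigma_{\tilde P}=0$ there, which proves the final claim of the theorem.

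For parts 2 and 3 we use Chernozhukov, Chetverikov, and Kato (2017, proposition 2.1, corollary 4.2 and lemma A.1). Consider $n$ i.i.d. centered vectors in $\mathbb R^p$ whose coordinates have unit variance and are bounded by $B_n$. Their results give three facts.

* Uniformly over rectangles, the law of the normalized sum is within $C(B_n^2\log^7(pn)/n)^{1/6}$ of the Gaussian law with the same covariance.
* With probability at least $1-1/n$, the same bound holds for the Gaussian multiplier bootstrap.
* Moving the sides of a rectangle by $a$ changes its Gaussian probability by at most $Ca\sqrt{\log p}$.

Apply these facts to the standardized scores, with $p=N$ and $B_n=CN^{1/s}$. By lemma 3, the bias moves each side by $O(N^{-\kappa})$. Let $(\xi_c)_{c\in\mathcal G}$ be centered Gaussian with the covariance of the scores. Then the law of
$$
\max_{\mathcal G}\sqrt n\,\big(\widehat{\text{BF}}-\text{BF}_P\big)/\hat\omega
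$$
and its bootstrap counterpart both approach the law of $\max_{\mathcal G}\xi_c/\hat\omega(c)$ in Kolmogorov distance. That law is continuous, so coverage on $\mathcal G$ tends to $1-\alpha$. Since the frontier is nonincreasing, coverage on $\mathcal G$ is equivalent to coverage on $\mathcal C$.

Next choose a subgrid of $O(1/b)$ points with mesh at most $b$. With probability tending to one, $|\xi_{c'}|\le\text{sd}(\xi_{c'})\sqrt{2\log(1/b)}$ at all points $c'$ of the subgrid. By (10), with probability tending to one, every $\xi_c$ is also within $C\sqrt{\log N}$ of the value at the nearest such $c'$. Moreover $\text{sd}(\xi_{c'})\le\hat s(c)+C\le\hat\omega(c)$. Hence
$$
\max_{\mathcal G}|\xi_c|/\hat\omega(c)\le\sqrt{2\beta\log N}+C(\log N)^{1/4}
$$
with probability tending to one. The rectangle approximation transfers this bound to the estimation error, which proves part 2. It also transfers the bound to $|\hat z|$. Finally,
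$$
\text{Loss}_P(\widehat{\text{LB}})\le\int_{\mathcal C}|\widehat{\text{BF}}-\text{BF}_P|+\frac{|\hat z|}{\sqrt n}\int_{\mathcal C}\hat\omega .
$$
The first term is $O_p(\sqrt{\log N/N})$. The second is at most $(\sqrt2\beta\int\sigma_P+o_p(1))\log N/\sqrt N$. ∎

### Proofs for section 3: Lower bounds

Now let $P_0$ be as in theorem 1, and compute all objects, including $\psi_c$, under $P_0$. Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(P_0)$. Fix $0<\gamma<\beta_s<\beta\le1/(2s)$ and put $h=N^{-\gamma}$.

The next lemma constructs a prior under which a Gaussian component of the frontier is independent of the data.

**Lemma 6.** For large $N$ there is a prior on $\mathcal B$ with the following property. Draw $P$ from the prior, and then draw the data from $P$. On an extension of this probability space there are a statistic $\bar B(\cdot)$ and a centered Gaussian linear functional $\mathbb G$ on $L^2(P_0)$, independent of the data, such that
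$$
\sup_{c\in\mathcal C}\big|\sqrt N\big(\text{BF}_P(c)-\bar B(c)\big)-\mathbb G(\psi_c)\big|\le1 \tag{11}
$$
with probability tending to one. Moreover $\text{sd}(\mathbb G(\varphi))\le\|\varphi\|$ for all $\varphi$. If $\varphi=A_{c,h}$ or $\varphi=A_{c,h}-A_{c',h}$, then $\text{sd}(\mathbb G(\varphi))\ge\|\varphi\|-C$.

*Proof. Step 1: perturbations.* Let $c_i$ be a grid of spacing $h$ in $\mathcal C$. Let $U=F_X(Y\mid W)$ be the conditional rank under $P_0$, so that $1\{Y\le Q_x^c\}=1\{U\le a_x\}$ when $X=x$.

Define $g_i$ by making two changes in $A_{c_i,h}$. First, replace $1\{\mu>h\}$ by $\varrho(\mu/h)$, where $\varrho$ is smooth, zero below 1 and one above 2. Second, replace $1\{U\le a_x\}$ by $\Psi((a_x-U)/h)$, where $\Psi$ is a smooth cdf of a symmetric law on $[-1,1]$.

The levels $a_x$ at $u^*$ are bounded away from 0 and 1, so $\mathbb E[g_i\mid W]=0$. The two changes cost $O(1)$ and $O(h\log(1/h))$ in squared norm. Hence $\|g_i-A_{c_i,h}\|\le C$.

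For each value of $X$, any derivative of $g_i$ of order $k$ in $(U,w)$ is bounded by $C_kh^{-k}(h+|\mu(w,c_i)|)^{-1/2}$ and vanishes off $\mathcal O$. Since $|\partial_c\mu|\ge1/C$ on each box, the vector $g=(g_i)$ satisfies the Euclidean bound
$$
|\partial^kg|^2\le Ch^{-2k-1}\log N,\qquad k\le s+1. \tag{12}
$$

*Step 2: the prior.* Let $\mathcal A$ consist of the coordinate vectors, together with the values of $\partial^kg$, $k\le s$, on a net of mesh $1/N$. The cardinality of $\mathcal A$ is polynomial in $N$. Put
$$
\Theta=\{\theta:|a'\theta|\le3|a|\log N\text{ for all }a\in\mathcal A\}.
$$
For $\theta\in\Theta$ we have $|\theta|\le Ch^{-1/2}\log N$. Applying (12) on the net, and at order $k+1$ between its points, gives
$$
\|\theta'g\|_k\le Ch^{-k-1/2}\log^2N,\qquad k\le s. \tag{13}
$$

Define $P_\theta$ by $dP_\theta/dP_0=1+\phi$, where $\phi=N^{-1/2}\theta'g$. Since $\gamma(2s+1)<1$, (13) gives $\|\phi\|_s\to0$. It also gives $\|\phi\|_1=o(\delta)$.

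Under $P_\theta$ the density $f$ is unchanged, and $p_x$ is multiplied by $\int_0^1(1+\phi)\,dU$. The function $Q_x$ is composed with the inverse of
$$
a\mapsto\int_0^a(1+\phi)\,dU\Big/\int_0^1(1+\phi)\,dU .
$$
Since $P_0$ is smooth, $\|P_\theta-P_0\|_s\to0$ and $\|P_\theta-P_0\|_1\le\delta$, uniformly on $\Theta$. The inequalities in A1 are strict at $P_0$, so $P_\theta\in\mathcal B\cap\mathcal V$ for large $N$.

Let $\theta$ be standard normal conditioned on $\Theta$. The conditioning event has probability tending to one.

*Step 3: the posterior.* Put
$$
\Sigma=\mathbb E_{P_0}gg',\qquad\hat\Sigma=\frac1N\sum_jg(Z_j)g(Z_j)',\qquad S_N=\frac1{\sqrt N}\sum_jg(Z_j).
$$
On $\Theta$, the log likelihood ratio equals
$$
\theta'S_N-\tfrac12\theta'\hat\Sigma\theta+O\big(N^{-1/2}\|\theta'g\|_0^3\big).
$$
By (12) and (13), the Frobenius norm of $\hat\Sigma-\Sigma$ has expectation $O(N^{-1/2}h^{-3/2}\log^3N)$ under every law in the support of the prior. Since $|\theta|^2\le Ch^{-1}\log^2N$ and $\gamma<1/5$, the log likelihood ratio is $\theta'S_N-\theta'\Sigma\theta/2+o_p(1)$, uniformly on $\Theta$.

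The posterior is thus within $o_p(1)$ in total variation of the law
$$
\mathcal N\big(\bar\theta,(I+\Sigma)^{-1}\big),\qquad\bar\theta=(I+\Sigma)^{-1}S_N,
$$
conditioned on $\Theta$.

We now remove the conditioning. Let $\theta$ denote the true parameter, and note that $\mathbb E_{P_\theta}S_N=\Sigma\theta$. A draw from the displayed normal law is
$$
(I+\Sigma)^{-1}\Sigma\theta+(I+\Sigma)^{-1}(S_N-\Sigma\theta)+\xi,\qquad\xi\sim\mathcal N(0,(I+\Sigma)^{-1}).
$$
Apart from the conditioning of the prior, the first and third terms are Gaussian with covariance at most $I$. Given $\theta$, the inner product of the second term with $a$ is a sum of independent centered variables. Its variance is at most $|a|^2$, and each summand is at most $2|a|\sup|g|/\sqrt N=o(|a|/\log N)$.

By Gaussian tails and Bernstein's inequality, each of the three inner products exceeds $|a|\log N$ in absolute value with probability at most $Ce^{-(\log N)^2/C}$. A union bound over $\mathcal A$ shows that the draw lies in $\Theta$ with probability tending to one. Hence we can couple so that $\theta=\bar\theta+\xi$ with probability tending to one, where $\xi$ is independent of the data.

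*Step 4: the frontier.* Apply lemma 3 with $\tilde P=P_0$, once at $P_\theta$ and once at $P_0$. This gives
$$
\sqrt N\big(\text{BF}_{P_\theta}(c)-\text{BF}_{P_0}(c)\big)=\langle\psi_c,g'\theta\rangle+O(N^{-\kappa}).
$$
Thus (11) holds with
$$
\bar B(c)=\text{BF}_{P_0}(c)+N^{-1/2}\langle\psi_c,g'\bar\theta\rangle,\qquad\mathbb G(\varphi)=\langle\varphi,g'\xi\rangle .
$$
For $\varphi=g'a$, the variance of $\mathbb G(\varphi)$ is $a'\Sigma(I+\Sigma)^{-1}\Sigma a$. Since $x-1\le x^2/(1+x)\le x$ for $x\ge0$, this lies between $\|\varphi\|^2-|a|^2$ and $\|\varphi\|^2$. Projection on the span of $g$ gives the upper bound for every $\varphi$. By lemma 4(b), each $A_{c,h}$ is within $O(1)$ of some $g_i$. The lower bounds follow by taking $|a|^2\le2$. ∎

Write $\mathbb X_c=\mathbb G(A_{c,h})$. Lemmas 4 and 6 give
$$
\text{sd}(\mathbb X_c)=\sqrt{\gamma V(c)\log N}+O(1),\qquad
\text{sd}\big(\mathbb G(\psi_c)-\lambda(c)\mathbb X_c\big)\le\sigma(c)\sqrt{(\beta-\gamma)\log N}+C. \tag{14}
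$$
For a closed interval $I\subset\mathcal C$, let $V_I=\min_IV$ and $\sigma_I=(\min_I\lambda)\sqrt{V_I}$.

**Lemma 7.** Let $\eta>0$, and take $\gamma$ and $\beta$ sufficiently close to $\beta_s$. Fix an interval $I$ with $0<|I|\le\tau_0$, and fix $\varepsilon>0$. Then every measurable $E\subset I$ with $\text{Leb}(E)\ge\varepsilon|I|$ has a finite subset $E'$ such that
$$
\mathbb P\Big(\min_{c\in E'}\mathbb G(\psi_c)\le-(\sqrt2\,\beta_s\sigma_I-\eta)\log N\Big)\ge1-o(1),
$$
uniformly in $E$.

*Proof.* If $V_I=0$, any single point suffices by (14). Suppose $V_I>0$. Fix a large integer $J$ and let $k=\lfloor h^{-1/(J+2)}\rfloor$. Divide $I$ into $k$ equal parts, and repeat to form a tree of depth $J$.

Call a leaf good if it meets $E$. Call any other node good if at least $\varepsilon k/J$ of its children are good. By induction, the fraction of good leaves below a bad node of height $j\ge1$ is less than $j\varepsilon/J$. At least a fraction $\varepsilon$ of all leaves are good, so the root is good.

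Starting from the root, retain every second good child. Each retained internal node then has at least $\varepsilon k/(2J)$ retained children, no two of them adjacent. Let $E'$ contain one point of $E$ from each retained leaf.

If the paths to $c,c'\in E'$ first differ at level $j$, then $|c-c'|\ge|I|k^{-j}\ge|I|\,h\,k^{J+2-j}$. By lemmas 4(c) and 6, for large $N$,
$$
\text{Var}(\mathbb X_c-\mathbb X_{c'})\ge2V_I(J+1-j)\log k .
$$
Attach independent $\mathcal N(0,V_I\log k)$ variables to the edges of the retained tree. The right side of the last display is exactly the variance of the difference between the two path sums.

The Sudakov–Fernique inequality states that, for centered Gaussian vectors, larger increment variances imply a larger expected maximum. We bound the expected maximum of the path sums from below by following the largest edge at each level. This gives
$$
\mathbb E\max_{E'}(-\mathbb X_c)\ge(1-o(1))\,J\sqrt{V_I\log k}\,\sqrt{2\log k}
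=(1-o(1))\frac{J}{J+2}\sqrt{2V_I}\,\gamma\log N .
$$
Each $\mathbb X_c$ has variance $O(\log N)$. By Gaussian concentration, the maximum is within $O_p(\sqrt{\log N})$ of its mean.

Finally, $E'$ has at most $N$ points. By (14) and a union bound,
$$
\max_{E'}|\mathbb G(\psi_c)-\lambda(c)\mathbb X_c|\le\big(2\sqrt{\beta-\gamma}\,\max_{\mathcal C}\sigma+o(1)\big)\log N
$$
with probability tending to one. Taking $J$ large and $\gamma,\beta$ close to $\beta_s$ proves the claim. ∎

*Proof of theorem 1.* It suffices to prove each probability bound under the prior of lemma 6.

*Part 1.* The variable $\mathbb G(\psi_c)$ is independent of the data. By (14), its standard deviation is at least
$$
\sigma(c)\big(\sqrt\gamma-\sqrt{\beta-\gamma}\big)\sqrt{\log N}-C .
$$
Among intervals of a given length, a centered normal law gives the most mass to the one centered at zero. Combine this with (11), let $N\to\infty$, and then let $\gamma,\beta\to\beta_s$.

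*Part 2.* Choose a short interval $I$ with $\sigma_I$ close to $\max_{\mathcal C}\sigma$. Given the data, one of the sets $\{T_N\ge\bar B\}$ and $\{T_N\le\bar B\}$ occupies at least half of $I$. Apply lemma 7 to that set, using $\mathbb G$ in the first case and $-\mathbb G$ in the second. By (11), with probability tending to one,
$$
\sqrt N\sup_{\mathcal C}|T_N-\text{BF}_P|\ge(\sqrt2\,\beta_s\sigma_I-\eta)\log N-1 .
$$
Since $\eta$ is arbitrary, the claim follows.

*Part 3.* Partition $\mathcal C$ into finitely many intervals $I$ of length at most $\tau_0$. Put
$$
x_I=(\sqrt2\,\beta_s\sigma_I-2\eta)\frac{\log N}{\sqrt N},\qquad E_I=\{c\in I:\text{LB}_N(c)>\bar B(c)-x_I\}.
$$
The sets $E_I$ depend only on the data. Suppose $\text{Leb}(E_I)\ge\varepsilon|I|$ for some $I$. By lemma 7 and (11), the frontier then falls below the band at some point of $E_I$, except on an event of probability $o(1)$.

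The band is honest. So with probability at least $1-\alpha-o(1)$, we have $\text{Leb}(E_I)<\varepsilon|I|$ for every $I$. On this event,
$$
\text{Loss}_P(\text{LB}_N)\ge(1-\varepsilon)\sum_I|I|\,(x_I)_+-\int_{\mathcal C}|\text{BF}_P-\bar B| .
$$
By (11) and (14), the last integral is $O_p(\sqrt{\log N/N})$. As the partition is refined, $\sum_I|I|\sigma_I\to\int_{\mathcal C}\sigma$. Since $\varepsilon$ and $\eta$ are arbitrary, the claim follows. ∎

*Proof of corollary 1.* Theorem 1.3 gives $a(\mathcal B)\ge\sqrt2\beta_s\int\sigma_{P_0}$. By proposition 1, a ball of small radius has a compact closure consisting of regular laws. Theorem 2.3 then gives $a(\mathcal B)\le\sqrt2\beta\sup_{P\in\mathcal B}\int\sigma_P$ for every admissible $\beta$. Let $\beta\downarrow\beta_s$, shrink the ball, and use the continuity of $\sigma_P$. ∎
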